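# Free-Riding Beyond Linear Regression: Inconsistency and Optimal Rate Exponents with Strategic Data Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian estimation with a bounded loss when each of $n$ agents chooses a costly experiment, may abstain for free, and benefits from the optimal use of the pooled, conditionally independent data. In linear regression, Roussillon, Gast, Loiseau and Mertikopoulos showed that such agents slow down estimation, and make it inconsistent if their costs are linear in precision. We treat general models, in which the game need not be convex or have a potential, and we measure precision through Kullback–Leibler divergence.

First, with a common loss and at least linear costs, the total precision at equilibrium is bounded uniformly in $n$ on every bounded separable parameter space. Second, suppose that costs grow at least as the $p$-th power of precision, that log-likelihood ratios are sub-Gaussian, and that the model has learning exponent $q$ and entropy exponent $\gamma<1$. With a common loss, no pure equilibrium then beats the rate $n^{-q(p-1)/(p+q-\gamma/2)}$ by more than a logarithmic factor, and this exponent is attained. It equals the regression exponent in finite dimension and is larger if $\gamma>0$ and $p>1$. Third, on a finite parameter space, the same costs keep the probability of misidentifying the parameter at order $(\log n/n)^{p-1}$ or more, even if every agent has a different loss. This order is also attained.

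## 1 Introduction

Take a parameter $\theta$ drawn from a known prior, $n$ observations that are independent given $\theta$, and an analyst who minimizes her expected loss. With exogenous observations, this problem is well understood. Under weak conditions the Bayes estimator is consistent, and the achievable rates are governed by metric entropy [21].

Observations are often not exogenous. Patients, raters and members of a learning consortium decide how much effort or privacy to give up, and all of them can use the result whatever they gave. Roussillon, Gast, Loiseau and Mertikopoulos [18] worked out the consequences for linear regression. Suppose that precision $\lambda$ costs $\lambda^p$, and that the estimation cost scales as the total precision to the power $-q$. The equilibrium estimation cost is then of order $n^{-q(p-1)/(p+q)}$ instead of $n^{-q}$. For $p=1$, generalized least squares is inconsistent.

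Their proof uses an estimation cost that is homogeneous, convex and common to all agents, so that every equilibrium minimizes one convex potential. This structure is special to their model. The value of information is not concave in general [17], signals can be complements [8], and agents may want the data for different purposes. Other models could therefore have equilibria in which many agents are pivotal and contribute much more. This raises three questions. *Can any statistical model escape inconsistency under linear costs? Is the regression exponent universal? Does the degradation depend on the agents having the same objective?*

**Our contributions.** We answer these questions in a game where agents choose from arbitrary menus of experiments, losses are bounded, and the pooled data are used optimally.

1. With a common loss and at least linear costs, the total precision at equilibrium is bounded independently of $n$. This holds on every bounded separable parameter space, with no condition on dimension. The risk therefore stays away from zero, unless it is zero without data (Theorem 1).

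2. For superlinear costs, a common loss and sub-Gaussian experiments, we find the best exponent that pure equilibria can achieve among models with given learning and entropy exponents (Theorem 2). In finite dimension it is the exponent of [18]. In infinite dimension it can be strictly larger, and equilibria of the same game can have different polynomial rates.

3. On finite parameter spaces, the degradation persists when each agent has her own decision problem. We determine the best possible order of the identification error (Theorem 3). The proof rests on an inequality for convex functions of random sums in which every summand has its own test function (Lemma 1).

All three results come from bounding the sum of the agents' marginal contributions, since an agent who can abstain never pays more than hers.

**Related work.** The regression game originates with Ioannidis and Loiseau [13] and Gast et al. [10], and its asymptotics are due to [18]. Similar thresholds at linear cost appear in a Gaussian social learning model of Burguet and Vives [5] and in a binary voting model of Martinelli [16]. These analyses use explicit forms for the signals. Another line of work restores incentives through payments [6, 12] or by giving different agents different data [7]. Neither instrument is available here.

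General bounds on influence in large populations [1, 19] allow the sum of $n$ influences to grow like $\sqrt n$, which is too weak to rule out consistency. Sugaya and Wolitzky [19] also use tail estimates to bound incentives created by rare collective losses. Our Proposition 3 is in that spirit.

The closest statistical results concern the value of one more *identically distributed* observation. Le Cam [14] bounded it under dimensionality conditions, and Mammen [15] obtained the order $1/n$. Work on sample amplification [2] obtains such bounds by hiding a synthetic observation among real ones. We borrow the synthetic observation. Our agents choose different experiments, however, so their observations cannot be shuffled. To our knowledge, Theorems 1–3 and Lemma 1 are new.

## 2 Problem setup and assumptions

**The estimation game.** The parameter $\theta$ has a Borel prior $\pi$ on a metric space $(\Theta,\rho)$. An *experiment* $\xi$ is a family of laws $P^\xi_\theta$ with jointly measurable densities $f^\xi(y\mid\theta)$ with respect to a $\sigma$-finite measure.

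Each agent $i\in N=\{1,\dots,n\}$ chooses an experiment $\xi_i$ from her menu and pays a *provision cost* $c_i(\xi_i)\ge0$. Every menu contains an uninformative experiment of cost zero, called abstention. The outcomes $Y=(Y_1,\dots,Y_n)$ are independent given $\theta$.

The analyst sees the profile $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$ and the outcomes. For a measurable loss $L(a,\theta)\in[0,1]$, the *estimation cost* is the Bayes risk
$$R(\boldsymbol\xi)=\inf_\delta\mathbb E\,L(\delta(Y),\theta).$$
Allowing randomized rules $\delta$ does not change it. Agent $i$ minimizes $c_i(\xi_i)+R(\boldsymbol\xi)$. An *equilibrium* is a pure Nash equilibrium. We write $\boldsymbol\xi_{-B}$ for the profile in which the agents of $B$ abstain, and $R_0$ for the risk without data.

In the game with *individual losses*, agent $i$ has her own action space and loss $L_i\in[0,1]$. She minimizes $c_i(\xi_i)+R_i(\boldsymbol\xi)$, where $R_i$ is her Bayes risk given all the data.

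**Technical assumptions.** Menus and costs may depend on $i$ and $n$. The parameter space, the prior, the common loss and the constants below do not. Logarithms are natural. The first two assumptions hold throughout.

**Assumption 1.** The space $\Theta$ is separable and has diameter at most $1$. Each available experiment has a finite *precision* $\lambda(\xi)\ge0$ such that, for all $\theta,\theta'$,
$$\mathrm{KL}(P^\xi_\theta\,\|\,P^\xi_{\theta'})\le\tfrac12\lambda(\xi)\rho(\theta,\theta')^2.$$

**Assumption 2.** There are $\kappa>0$ and $p\ge1$ such that $c_i(\xi)\ge\kappa\lambda(\xi)^p$ for all $i$ and $\xi$.

For a Gaussian observation, $\lambda$ is the inverse variance. We write $\lambda_i=\lambda(\xi_i)$ and $T=\sum_i\lambda_i$. By convexity,
$$\sum_i\lambda_i^p\ge n^{1-p}T^p.\tag{1}$$

The next two assumptions are used only for polynomial rates. Let $\mathcal N(\epsilon)$ be the least size of a Borel partition of $\Theta$ into sets of diameter at most $\epsilon$. As in [21], put
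$$\mathcal H(t)=\inf_{\epsilon>0}\{\log\mathcal N(\epsilon)+t\epsilon^2\}.$$

**Assumption 3.** For every available $\xi$, all $\theta,\theta'$ and all $\alpha\ge1$,
$$\int\big(dP^\xi_{\theta'}/dP^\xi_\theta\big)^\alpha\,dP^\xi_\theta\le\exp\!\big(\tfrac12\alpha(\alpha-1)\lambda(\xi)\rho(\theta,\theta')^2\big).$$

**Assumption 4.** There are a *learning exponent* $q>0$, an *entropy exponent* $\gamma\in[0,1)$ and a constant $A$ such that every profile has $R(\boldsymbol\xi)\ge A^{-1}(1+T)^{-q}$, and $\mathcal H(t)\le A(t^\gamma+\log t)$ for $t\ge1$.

Bounded subsets of $\mathbb R^d$ have $\gamma=0$. If $\log\mathcal N(\epsilon)=O(\epsilon^{-s})$, one can take $\gamma=s/(s+2)$.

We call the exponents $(p,q)$ *attainable* if there is a constant $A'$ such that, for every $n$ and $\lambda\in(0,1]$, some profile has all costs at most $A'\lambda^p$ and risk at most $A'(n\lambda)^{-q}$.

*Remark.* Appendix B treats Gaussian regression and local differential privacy. The first gives a Bayesian counterpart of the game of [18]. That game uses the expected information matrix and no prior, so it is not literally a special case.

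## 3 Preliminaries and first results

With a common loss, the game has the potential
$$\phi(\boldsymbol\xi)=\sum_ic_i(\xi_i)+R(\boldsymbol\xi).$$
Any minimizer of $\phi$ is an equilibrium, and one exists if, for example, the menus are finite. The scaling argument of [18] applies to these equilibria.

**Proposition 1.** *Under Assumptions 1, 2 and 4, if $(p,q)$ are attainable, then every minimizer of $\phi$ has risk of order $n^{-q(p-1)/(p+q)}$.*

Since $\phi$ need not be convex, this says nothing about the other equilibria. To reach them, define the *marginal value* of agent $i$ by
$$\Delta_i=R(\boldsymbol\xi_{-i})-R(\boldsymbol\xi),$$
with $R_i$ in place of $R$ for individual losses. Comparison with abstention shows that every equilibrium satisfies
$$\kappa\lambda_i^p\le c_i(\xi_i)\le\Delta_i\le1.\tag{2}$$

## 4 Provision costs at equilibrium

By (2), the total provision cost at equilibrium is at most $\sum_i\Delta_i$. We give three bounds on this sum. They hold for arbitrary profiles, and none involves $n$. Full proofs of all results are in Appendix C.

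**Proposition 2.** *Under Assumption 1 and with a common loss, $\sum_i\Delta_i\le I(\theta;Y)+1/e$, where $I$ denotes mutual information.*

Rates require a bound that vanishes with the risk.

**Proposition 3.** *Let Assumptions 1 and 3 hold, with a common loss. If $R=R(\boldsymbol\xi)>0$ and $\ell=\log(e/R)$, then*
$$\sum_i\Delta_i\le17R\sqrt{\ell\,(\ell+\mathcal H(T))}+2\sum_{i:\lambda_i>0}e^{-1/(5\lambda_i)}.$$

*Sketch of proof.* If agent $i$ abstains, the analyst can draw a substitute for $Y_i$ from its predictive law given $Y_1,\dots,Y_{i-1}$. This multiplies the joint density by a factor $Z_i$. The variables $Z_i-1$ are martingale differences, and $-\sum_i\log Z_i$ is the information density. Proposition 2 follows from $1-z\le-\log z$. Proposition 3 follows from an exponential martingale bound and a change of measure by the loss. ∎

Both arguments sum over agents against a single loss. Proposition 2 is in fact false for individual losses. Let $\theta$ consist of $n\ge4$ uniform bits. Suppose that agent $i$ wants to guess bit $i$, and observes it correctly with probability $\frac12+\frac1{2\sqrt n}$. Then $\sum_i\Delta_i=\sqrt n/2$, while $I(\theta;Y)\le1$.

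On a fixed finite space, a bound nevertheless holds. Let $P_{\rm err}(\boldsymbol\xi)$ be the least probability of misidentifying $\theta$ from the data.

**Proposition 4.** *Let Assumption 1 hold, let $\Theta$ have $K\ge2$ points, and let $\pi$ have full support. If $\lambda_i\le\Lambda$ for all $i$, then for arbitrary individual losses,*
$$\sum_i\Delta_i\le C(K,\Lambda)\,(1+T)\,P_{\rm err}(\boldsymbol\xi).$$

The main step is the following inequality, which we apply to log-likelihood vectors.

**Lemma 1.** *Let $v_1,\dots,v_n\in\mathbb R^m$ and $\sigma^2=\sum_j|v_j|^2$. Let $\varepsilon_j$ be independent uniform signs and $S_{-i}=\sum_{j\ne i}\varepsilon_jv_j$. Let $\psi_1,\dots,\psi_n$ be differentiable convex functions with $|\nabla\psi_i(x)-\nabla\psi_i(y)|\le1+|x-y|$ for all $x,y$. Then*
$$\sum_i\mathbb E\big[\psi_i(S_{-i}+2\varepsilon_iv_i)-\psi_i(S_{-i})\big]\le C_m\,\sigma(1+\sigma),$$
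*where $C_m$ depends only on $m$.*

*Sketch of proof.* One coordinate of a summand can be reproduced from a random sample of the summands that are smaller in that coordinate. We bound the cost of doing so and repeat on the residuals, which have one coordinate fewer. Convexity ensures that the coordinates already treated contribute only a constant multiple of their previous cost. ∎

## 5 Asymptotic results

**The case of linear costs.** Precision is paid for linearly, whereas mutual information grows sublinearly with precision on every bounded separable space. Proposition 2 turns this into a bound on every equilibrium.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $p=1$ and a common loss. There is $T^*<\infty$, depending only on $(\Theta,\rho,\pi,\kappa)$, such that for every $n$ every equilibrium $\boldsymbol\xi^*$ has $T\le T^*$. If $R_0>0$, then*
$$R(\boldsymbol\xi^*)\ge\exp\!\Big(-\frac{T^*/2+\log2}{R_0}\Big)>0.$$

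For example, let agents release their data through $\epsilon$-differentially private mechanisms of their choice, with $\epsilon\le1$. Privacy costs proportional to $\epsilon$, as in [11], or to $\epsilon^2$ both satisfy Assumption 2 with $p=1$ (Appendix B.2). Theorem 1 then applies to every model that is separable in total variation.

**Main result: the optimal exponent for superlinear costs.**

**Theorem 2.** *Let $p>1$, and let the loss be common.*

*(i) Under Assumptions 1–4, there is $c>0$ such that for every $n\ge2$ and every equilibrium,*
$$R(\boldsymbol\xi^*)\ge c\,\big(n^{p-1}\log n\big)^{-\frac{q}{p+q-\gamma/2}}.$$

*(ii) For every $q>0$ and $\gamma\in[0,1)$, there is a model satisfying Assumptions 1–4, with attainable exponents and identical costs $\lambda^p$, that has for all large $n$ an equilibrium with*
$$R(\boldsymbol\xi^*)\le C\,n^{-\frac{q(p-1)}{p+q-\gamma/2}}.$$

*Sketch of proof.* For (i), inequalities (1) and (2) and Proposition 3 give $n^{1-p}T^p\le CRT^{\gamma/2}\log n$, while Assumption 4 gives $T\ge cR^{-1/q}$. For (ii), we build a Gaussian model whose risk drops abruptly at a geometric sequence of total precisions. Near a drop at $T$, marginal values are amplified by $T^{\gamma/2}$, which keeps the agents from falling below it. ∎

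**Comparison with Proposition 1.** If $\gamma=0$ and the exponents are attainable, the minimizers of the potential are the best equilibria up to a logarithmic factor. The exponent of [18] thus governs all such models, convex or not.

For $\gamma>0$, the games in part (ii) have equilibria with different polynomial rates. With $p=2$ and $q=\gamma=1/2$, the minimizer of the potential has risk of order $n^{-1/5}$, while another equilibrium has risk $O(n^{-2/9})$. In the regression game, all equilibria have the same estimation cost.

**Agents with different objectives.** With individual losses the game need not have a potential, but (2) still holds.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\Theta$ be finite with at least two points, and let $\pi$ have full support. There is $c>0$, depending only on $(\pi,\kappa,p)$, such that for all $n\ge2$, all individual losses and every equilibrium,*
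$$P_{\rm err}(\boldsymbol\xi^*)\ge c\Big(\frac{\log n}{n}\Big)^{p-1}.$$
*For every $p\ge1$, this order is attained in a two-point Gaussian model with costs $\lambda^p$.*

The exponential decay of the error under exogenous data therefore becomes at best polynomial, and disappears for $p=1$.

*Remark.* The lower bounds in Theorems 1 and 3 also cover mixed equilibria with countable supports. A mixed strategy is itself an experiment, whose outcome includes the label of the experiment drawn. It satisfies Assumption 1 with the average precision, and Assumption 2 by Jensen's inequality.

## 6 Concluding discussion

With a common bounded loss, inconsistency under linear costs requires neither regression structure nor finite dimension. On finite spaces it does not even require a common loss. The rate under superlinear costs depends more on the model, because high-dimensional problems can have sharp thresholds that make agents pivotal. Theorem 2 gives the largest gain in the exponent that such thresholds can produce.

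Our results assume that the data are used optimally after they arrive. They do not cover an analyst who commits to discarding data as a punishment. Two questions remain open: whether the logarithm in Theorem 2 is needed, and which infinite parameter spaces admit an analogue of Theorem 3.

## Appendix A. Notation table

| Symbol | Meaning |
|---|---|
| $\xi_i,\ \lambda_i,\ T$ | Experiment of agent $i$, its precision, total precision |
| $R,\ R_0,\ P_{\rm err}$ | Bayes risk, risk without data, identification error |
| $\Delta_i$ | Marginal value of agent $i$ |
| $\mathcal H$ | Entropy index of $\Theta$ |
| $p,\ q,\ \gamma$ | Cost, learning and entropy exponents |
| $c,\ C$ | Positive constants independent of $n$, which may change between lines |

## Appendix B. Examples

### B.1 Gaussian regression

Let $\Theta$ be a separable class of functions with diameter at most $1$ in the supremum metric. An experiment draws $x$ independently of $\theta$ and reveals $x$ and $\theta(x)+\zeta/\sqrt{\lambda(x)}$, where $\zeta$ is standard normal. The Gaussian divergence formulas give Assumptions 1 and 3 with precision $\sup_x\lambda(x)$.

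If $x$ has a law $\mu$ of full support on a finite set, the cost $\mathbb E\,\lambda(x)^p$ of [18] satisfies Assumption 2 with $\kappa=\min_x\mu(x)$.

### B.2 Local differential privacy

Let each agent hold a datum with law $Q_\theta$, and let $\rho$ be the total variation distance between these laws. An $\epsilon$-private mechanism with countable output is a kernel satisfying $k(y\mid x)\le e^\epsilon k(y\mid x')$. As in [9],
$$|f(y\mid\theta)-f(y\mid\theta')|\le(e^\epsilon-1)\,\rho(\theta,\theta')\inf_xk(y\mid x).$$
The absolute log-likelihood ratio is therefore at most $b=(e^\epsilon-1)\rho(\theta,\theta')$. Such a bound implies that the Rényi divergence of each order $\alpha\ge1$ is at most $\alpha b^2/2$ [4].

If the model is separable, Assumptions 1 and 3 thus hold with $\lambda=(e^\epsilon-1)^2$. For $\epsilon\le1$ we have $\lambda\le3\epsilon^2\le3\epsilon$.

### B.3 Finite-dimensional models

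Let $\Theta\subset\mathbb R^d$ have the Euclidean metric, let $\pi$ have a bounded density, and let $L(a,\theta)=|a-\theta|^{2q}$ for $a\in\Theta$. Then Assumption 1 implies Assumption 4 with $\gamma=0$, whatever the menus.

Indeed, $\mathcal N(\epsilon)\le C\epsilon^{-d}$ for $\epsilon\le1$, which bounds $\mathcal H$. Inequality (11) below gives $I(\theta;Y)\le\frac d2\log(1+T)+C$. For a rule with risk $r$, the maximum entropy bound under a moment constraint gives
$$I(\theta;Y)\ge h(\theta)-h(\theta-\delta(Y))\ge-\tfrac d{2q}\log r-C,$$
where $h$ is differential entropy. Hence $r\ge c(1+T)^{-q}$.

## Appendix C. Proofs

### C.1 Proof of Proposition 1

Attainability with $\lambda=n^{-(q+1)/(p+q)}$ gives $\min\phi\le2A'n^{-q(p-1)/(p+q)}$. This bounds the risk of a minimizer from above. It also bounds its total cost, so (1) and Assumption 2 give $T\le Cn^{(p-1)/(p+q)}$. Assumption 4 then gives the lower bound. ∎

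### C.2 Proof of Proposition 2

By Assumption 1, the laws within each experiment are mutually absolutely continuous. We may therefore take the densities $f_i=f^{\xi_i}$ to be positive. Define
$$g_i(y)=\int f_i(y\mid\theta')\,\pi(d\theta'\mid Y_1,\dots,Y_{i-1}),\qquad Z_i=\frac{g_i(Y_i)}{f_i(Y_i\mid\theta)}.$$
Then $\mathbb E[Z_i\mid\theta,Y_1,\dots,Y_{i-1}]=1$.

Let $F_\theta(y)=\prod_if_i(y_i\mid\theta)$ and $\bar F=\int F_\theta\,\pi(d\theta)$. The product of the $g_i(Y_i)$ is $\bar F(Y)$, so
$$\iota:=-\sum_i\log Z_i=\log\frac{F_\theta(Y)}{\bar F(Y)},\qquad\mathbb E\,\iota=I(\theta;Y),\qquad\mathbb E\,e^{-\iota}=1.$$

Fix a rule $\delta$. Write $L=L(\delta(Y),\theta)$ and $r=\mathbb EL$. Without $Y_i$, the analyst can draw a substitute from $g_i$ and apply $\delta$. The resulting joint density is the original one multiplied by $Z_i$. Hence
$$R(\boldsymbol\xi_{-i})\le\mathbb E[LZ_i].\tag{3}$$
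Using $\mathbb EZ_i=1$, $1-z\le-\log z$ and $0\le L\le1$, we obtain
$$\sum_i\big(R(\boldsymbol\xi_{-i})-r\big)\le\mathbb E\Big[(1-L)\sum_i(1-Z_i)\Big]\le\mathbb E\,\iota^+.$$
Since $\iota^-\le e^{-\iota}/e$, we have $\mathbb E\,\iota^+\le I(\theta;Y)+1/e$. Let $r\downarrow R(\boldsymbol\xi)$. ∎

### C.3 Proof of Proposition 3

Keep the notation of C.2. Assume $\mathcal H=\mathcal H(T)<\infty$, and put $\ell=\log(e/r)$ for now. With $M=\sum_i\min(Z_i-1,1)$, inequality (3) gives
$$\sum_i\big(R(\boldsymbol\xi_{-i})-r\big)\le\mathbb E[LM]+\sum_i\mathbb E(Z_i-2)^+.$$

**Step 1: Large ratios.** The density $g_i$ is a mixture of the $f_i(\cdot\mid\theta')$. Jensen's inequality and Assumption 3 give
$$\mathbb EZ_i^\alpha\le e^{\alpha(\alpha-1)\lambda_i/2}\qquad(\alpha\ge1).\tag{4}$$
If $0<\lambda_i\le\log2$, use $(z-2)^+\le2^{1-\alpha}z^\alpha$ with $\alpha=(\log2)/\lambda_i$. This yields
$$\mathbb E(Z_i-2)^+\le2e^{-(\log2)^2/(2\lambda_i)}\le2e^{-1/(5\lambda_i)}.$$
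If $\lambda_i>\log2$, the last expression exceeds $1=\mathbb EZ_i$, so the bound still holds. If $\lambda_i=0$, then $Z_i=1$.

**Step 2: The information density.** Partition $\Theta$ into $\mathcal N(\epsilon)$ cells of diameter at most $\epsilon$. Let $\theta$ lie in a cell $B$ of positive mass. Since $\bar F\ge\pi(B)\int F_{\theta'}\,\pi(d\theta'\mid B)$, Jensen's inequality and Assumption 3 with $\alpha=2$ give
$$\mathbb E[e^\iota\mid\theta]\le\frac1{\pi(B)}\int\Big(\int\frac{F_\theta^2}{F_{\theta'}}\Big)\pi(d\theta'\mid B)\le\frac{e^{T\epsilon^2}}{\pi(B)}.$$
Integrating over $\theta$ and optimizing over $\epsilon$ gives $\mathbb E\,e^\iota\le e^{\mathcal H}$.

**Step 3: An exponential bound.** For $0<b\le1/8$ and $x>-1$,
$$(b-4b^2)\min(x,1)+4b^2\log(1+x)\le\log(1+bx).$$
For $x\le1$, the inequality $\log(1+x)\le x-x^2/4$ bounds the left side by $bx-b^2x^2$, which is at most $\log(1+bx)$. For $x>1$, the derivative of the left side is $4b^2/(1+x)\le b/(1+bx)$.

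Summing over $x=Z_i-1$ shows that $W=(b-4b^2)M-4b^2\iota$ satisfies
$$\mathbb E\,e^W\le\mathbb E\prod_i\big(1+b(Z_i-1)\big)=1.$$

**Step 4: Change of measure.** Jensen's inequality under the density $L/r$ gives $\mathbb E[LX]\le r\log(\mathbb E e^X/r)$. Apply this to $W$ and to $\iota$:
$$(b-4b^2)\,\mathbb E[LM]\le r\ell+4b^2r(\ell+\mathcal H).$$
Take $b=\frac18\sqrt{\ell/(\ell+\mathcal H)}$ and use $b-4b^2\ge b/2$. This gives $\mathbb E[LM]\le17r\sqrt{\ell(\ell+\mathcal H)}$. Let $r\downarrow R$. ∎

### C.4 Proof of Lemma 1

Let $\mathcal C$ be the class of functions allowed in the lemma. It is invariant under translation. Put $S=\sum_j\varepsilon_jv_j$ and
$$D_z\psi(x)=\tfrac12\big(\psi(x+z)+\psi(x-z)\big)-\psi(x)\ge0,\qquad\omega(z)=\sup_{\psi\in\mathcal C}\mathbb E\,D_z\psi(S).$$
The function $\omega$ is finite, even and convex, and $\omega(0)=0$. The identity $D_{2z}\psi(x)=D_z\psi(x+z)+2D_z\psi(x)+D_z\psi(x-z)$ and convexity give
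$$\omega(2z)\le4\omega(z),\qquad\omega(z+z')\le2\omega(z)+2\omega(z').\tag{5}$$
Restricting to the event $\varepsilon_j=1$ and translating $\psi$ gives
$$\mathbb E\,D_z\psi(S_{-j}+x)\le2\omega(z)\qquad\text{for all }x\text{ and all }\psi\in\mathcal C.\tag{6}$$
The sum in the lemma is therefore at most $8\sum_j\omega(v_j)$, which we now bound. We consider decompositions $v_j=u_j+w_j$, and write $\|w\|_J=(\sum_{j\in J}|w_j|^2)^{1/2}$ for $J\subseteq N$.

**Step 1: A bound for one function.** We claim that for every $\psi\in\mathcal C$,
$$\mathbb E\Big\langle\nabla\psi(S),\sum_{j\in J}\varepsilon_jv_j\Big\rangle\le8\sum_{j\in J}\omega(u_j)+2(1+\sigma)\|w\|_J.\tag{7}$$
Let $h_j=\mathbb E[\varepsilon_j\nabla\psi(S)]$. By Bessel's inequality,
$$\sum_j|h_j|^2\le\mathbb E|\nabla\psi(S)-\nabla\psi(0)|^2\le(1+\sigma)^2.$$

Fix $j$ and let $\Psi(x)=\mathbb E\psi(S_{-j}+x)$, so that $2h_j=\nabla\Psi(v_j)-\nabla\Psi(-v_j)$. Convexity and (6) give, for all $x,y,z$,
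$$\Psi(x)+\langle\nabla\Psi(x),y+z-x\rangle\le\Psi(y+z)\le\Psi(y)+\langle\nabla\Psi(y),z\rangle+4\omega(z).$$
Adding the same inequality for $(y,x,-z)$ yields
$$2\langle\nabla\Psi(x)-\nabla\Psi(y),z\rangle\le\langle\nabla\Psi(x)-\nabla\Psi(y),x-y\rangle+8\omega(z).$$
With $x=v_j$ and $y=-v_j$, this reads $\langle h_j,z\rangle\le\langle h_j,v_j\rangle+2\omega(z)$. Taking $z=2u_j=2v_j-2w_j$ gives
$$\langle h_j,v_j\rangle\le8\omega(u_j)+2\langle h_j,w_j\rangle.$$
Sum over $J$ and apply the Cauchy–Schwarz inequality to obtain (7).

**Step 2: Sampling.** Let $\eta\in(0,1]$ and $t_j\in[0,1]$ satisfy $\eta\sum_{j\in J}t_j^2\le1$. In this step, sums and products run over $J$. We claim that there are weights $\alpha_j\in[\eta t_j/4,\eta t_j]$ such that
$$\omega\Big(\sum\alpha_jw_j\Big)\le\eta\Big(18\sum\omega(u_j)+4(1+\sigma)\|w\|_J\Big).\tag{8}$$

Let $b_j$ be independent Bernoulli$(\eta)$ variables, independent of the signs. Given these variables and all the signs, draw a sign $\varepsilon^*$ with mean $\sin(\sum t_jb_j\varepsilon_j)$. Given $b$ alone, $\varepsilon^*$ is uniform, and
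$$\mathbb E[b_j\varepsilon_j\mid b,\varepsilon^*]=\varepsilon^*\alpha_j(b),\qquad\alpha_j(b)=b_j\sin t_j\prod_{k\ne j}\cos(b_kt_k).$$
Set
$$\alpha_j=\mathbb E\alpha_j(b)=\eta\sin t_j\prod_{k\ne j}(1-\eta+\eta\cos t_k).$$
The product is at least $1-\frac\eta2\sum t_k^2\ge\frac12$, so $\alpha_j$ lies in the stated range.

First consider the $u_j$. Make the same construction with signs $\varepsilon_j'$ independent of $S$. Jensen's inequality, followed by adding one summand at a time, gives
$$\mathbb E\psi\Big(S+\varepsilon^*\sum\alpha_ju_j\Big)\le\mathbb E\psi\Big(S+\sum b_j\varepsilon'_ju_j\Big)\le\mathbb E\psi(S)+\eta\sum\omega(u_j).$$
Thus $\omega(\sum\alpha_ju_j)\le\eta\sum\omega(u_j)$.

Next consider the $v_j$, and use the signs of $S$ itself. Let $z(b)=\sum\alpha_j(b)v_j$, $z=\mathbb Ez(b)$ and $U=S-\sum b_j\varepsilon_jv_j$. Given $b$, the vector $U$ is independent of the selected signs and $\varepsilon^*$. Jensen's inequality gives
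$$\mathbb E\psi(S)\ge\mathbb E\psi\big(U+\varepsilon^*z(b)\big)=\mathbb E\psi\big(U+\varepsilon z(b)\big),$$
where $\varepsilon$ is a fresh sign independent of everything else. By convexity,
$$\psi\big(U+\varepsilon z(b)\big)\ge\psi(S+\varepsilon z)+\Big\langle\nabla\psi(S+\varepsilon z),\ \varepsilon(z(b)-z)-\sum b_j\varepsilon_jv_j\Big\rangle.$$
Averaging first over $b$ yields
$$\mathbb E\,D_z\psi(S)\le\eta\,\mathbb E\Big\langle\nabla\psi(S+\varepsilon z),\sum\varepsilon_jv_j\Big\rangle.$$
Apply (7) to the translates $\psi(\cdot\pm z)$. This shows that $\omega(z)$ is at most $\eta$ times the right side of (7). Since $\sum\alpha_jw_j=z-\sum\alpha_ju_j$, inequality (5) gives (8).

**Step 3: Induction on the number of coordinates.** We prove the following for $k=0,\dots,m$. If $B\subseteq N$ and the vectors $w_j$, $j\in B$, are supported on a common set of $k$ coordinates, then
$$\sum_{j\in B}\omega(v_j)\le C_k\Big(\sum_{j\in B}\omega(u_j)+(1+\sigma)\|w\|_B\Big).\tag{9}$$
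The case $k=0$ is trivial. The case $k=m$, with $B=N$ and $u_j=0$, proves the lemma.

Let $k\ge1$. Indices with $w_j=0$ need no argument. Split the others into $k$ classes according to a coordinate of $w_j$ of largest absolute value. It suffices to treat one class, which we again call $B$.

Let $x_j$ be that coordinate of $w_j$. Negating $(v_j,u_j,w_j)$ does not change $\omega$. We may thus assume, after relabeling, that $x_1\ge x_2\ge\dots>0$ on $B$. Note that $|w_j|\le\sqrt k\,x_j$. With all indices in $B$, define
$$X_i=\sum_{j\ge i}x_j^2,\qquad J_i=\{j\ge i:X_j>X_i/2\},\qquad M_i=\sum_{j\in J_i}x_j^2.$$
Then $M_i\ge\max(x_i^2,X_i/2)$.

Apply Step 2 on $J_i$ with $\eta_i=x_i^2/M_i$ and $t_j=x_j/x_i$. The distinguished coordinate of $\sum\alpha_jw_j$ lies in $[x_i/4,x_i]$. Multiply this vector by a factor in $[1,4]$ to obtain a vector $\hat w_i$ whose distinguished coordinate is exactly $x_i$. Then $|\hat w_i|\le\sqrt k\,x_i$, and (5) and (8) give
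$$\omega(\hat w_i)\le16\eta_i\Big(18\sum_{j\in J_i}\omega(u_j)+4(1+\sigma)\sqrt{kM_i}\Big).$$

For each $j$,
$$\sum_{i:\,j\in J_i}\eta_i\le\frac2{X_j}\sum_{i\le j:\,X_i<2X_j}x_i^2\le4.$$
Moreover,
$$\sum_i\eta_i\sqrt{M_i}\le\sqrt2\sum_i\frac{x_i^2}{\sqrt{X_i}}\le2\sqrt{2X_1}\le2\sqrt2\,\|w\|_B.$$
Hence $\sum_i\omega(\hat w_i)$ is at most $C\sqrt k$ times the bracket in (9).

Now use the decomposition $v_i=(u_i+\hat w_i)+(w_i-\hat w_i)$. Its second parts are supported on $k-1$ common coordinates and have norms at most $2\sqrt k\,|w_i|$. The induction hypothesis and (5) give (9). ∎

### C.5 Proof of Proposition 4

Fix a block $B\subseteq N$ with total precision $T_B\le1+\Lambda$. In this proof, constants depend only on $K$ and $\Lambda$. Subtracting a function of $\theta$ from $L_i$ does not change $\Delta_i$, so we assume that $\inf_aL_i(a,\theta)=0$ for each $\theta$.

Condition on the observations outside $B$. Let $x$ be the posterior, let $\theta^*$ be a most likely point, and let $r=1-x_{\theta^*}$. Almost surely $r>0$, and $\mathbb Er=P_{\rm err}(\boldsymbol\xi_{-B})$.

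**Step 1: Log-likelihood coordinates.** For $s\in\mathbb R^K$, let $\nu_s$ be the probability vector proportional to $(e^{s_\theta})_\theta$. Define
$$H_{i,a}(s)=\frac1r\sum_\theta x_\theta L_i(a,\theta)\nu_s(\theta),\qquad G_i=-\inf_aH_{i,a}.$$
Actions that are nearly optimal at $\theta^*$ show that $-1\le G_i\le0$.

Under $P_\theta$, let $X_j$ be the vector with coordinates $\log\big(f_j(Y_j\mid\theta')/f_j(Y_j\mid\theta)\big)$, $\theta'\in\Theta$. The conditional Bayes risk of agent $i$, when she also sees the outcomes in $B'\subseteq B$, is
$$-r\sum_\theta\mathbb E_\theta\,G_i\Big(\sum_{j\in B'}X_j\Big).$$

We claim that $G_i$ is $4$-Lipschitz and that $G_i+4|\cdot|^2$ is convex. Write $H=H_{i,a}$ as the $\nu_s$-mean of a nonnegative vector $l$. Along a direction $z$ with $\nu_s$-mean $\bar z$,
$$H'=\mathbb E_{\nu_s}[l(z-\bar z)],\qquad H''\le\mathbb E_{\nu_s}[l(z-\bar z)^2].$$
Hence $|H'|\le2|z|H$ and $H''\le4|z|^2H$.

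Take a concave nondecreasing $C^2$ function $\chi$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. Then $|(\chi\circ H)'|\le4|z|$ and $(\chi\circ H)''\le8|z|^2$. The claim follows because $G_i=\sup_a(-\chi\circ H_{i,a})$.

After mollification, $(G_i+4|\cdot|^2)/8$ belongs to $\mathcal C$. The quadratic term has nonnegative second differences, and the mollifications of $G_i$ converge uniformly. The bound of Lemma 1, multiplied by $8$, therefore holds for arbitrary translates of the $G_i$.

**Step 2: Reduction to signs.** Work under $P_\theta$. Each coordinate $X$ of $X_j$ satisfies $\mathbb Ee^X=1$ and $0\le-\mathbb EX\le\lambda_j/2$. Since $e^t-1-t\ge\frac13\min(t^2,|t|)$, we get $\mathbb E\min(|X_j|^2,|X_j|)\le C\lambda_j$.

Let $\bar X_j=X_j\mathbf 1\{|X_j|\le1\}$. It follows that each of
$$\mathbb E|\bar X_j|^2,\qquad\mathbb E|X_j-\bar X_j|,\qquad|\mathbb E\bar X_j|,\qquad\mathbb P(|X_j|>1)$$
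is at most $C\lambda_j$.

We now use the pairing device familiar from the Kolmogorov–Rogozin inequality. Let $X_j'$ be an independent copy of $X_j$. Put $V_j=(X_j-X_j')/2$ if both vectors have norm at most $1$, and $V_j=0$ otherwise. Then $X_j$ has the law of $(X_j-V_j)+\varepsilon_jV_j$, with $\varepsilon_j$ an independent sign. Also $\mathbb E|V_j|^2\le C\lambda_j$.

For every fixed $s$,
$$\begin{aligned}\mathbb EG_i(s+X_i)&\le\mathbb EG_i(s+\bar X_i-\mathbb E\bar X_i)+C\lambda_i\\&\le\mathbb EG_i(s+\bar X_i-\bar X_i')+C\lambda_i\\&\le\mathbb EG_i(s+2\varepsilon_iV_i)+C\lambda_i.\end{aligned}$$
The first line uses the Lipschitz bound. The second is Jensen's inequality for $G_i(s+\cdot)+4|\cdot|^2$. The third holds because $G_i$ is bounded, $V_i$ is symmetric, and $\bar X_i-\bar X'_i=2V_i$ outside an event of probability at most $C\lambda_i$.

Substitute $s=\sum_{j\in B\setminus\{i\}}(X_j-V_j+\varepsilon_jV_j)$, which is independent of $(X_i,X_i',\varepsilon_i)$. Sum over $i\in B$, condition on all pairs $(X_j,X_j')$, and apply Lemma 1 with $v_j=V_j$. Since $\mathbb E\sigma^2\le CT_B$,
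$$\sum_{i\in B}\mathbb E_\theta\Big[G_i\Big(\sum_{j\in B}X_j\Big)-G_i\Big(\sum_{j\in B\setminus\{i\}}X_j\Big)\Big]\le C\big(\sqrt{T_B}+T_B\big)\le C.$$
Multiply by $r$, sum over $\theta$, and average over the observations outside $B$. This gives
$$\sum_{i\in B}\Delta_i\le C\,P_{\rm err}(\boldsymbol\xi_{-B}).$$

**Step 3: Summing over blocks.** The second most likely point under $x$ has mass at least $r/K$. The Bretagnolle–Huber inequality [20, Lemma 2.6] states that $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. Applied to the two most likely points, it gives, for every $B\subseteq N$,
$$P_{\rm err}(\boldsymbol\xi)\ge\frac{e^{-T_B/2}}{2K}\,P_{\rm err}(\boldsymbol\xi_{-B}).\tag{10}$$
Each block with $T_B\le1+\Lambda$ therefore contributes at most $CP_{\rm err}(\boldsymbol\xi)$. Partition $N$ by closing a block as soon as its total precision reaches $1$. This produces at most $1+T$ such blocks. ∎

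### C.6 Proof of Theorem 1

Take a Borel partition of $\Theta$ into $k$ cells. Given the cell of $\theta$, let $\theta'$ be an independent draw from the prior on that cell. The chain rule and the convexity of KL give
$$I(\theta;Y)\le\log k+\tfrac T2\,\mathbb E\,\rho(\theta,\theta')^2.\tag{11}$$

By separability, for any $\epsilon>0$ there is a finite partition in which one cell has mass at most $\epsilon^2$ and all others have diameter at most $\epsilon$. Then $\mathbb E\rho(\theta,\theta')^2\le2\epsilon^2$. Choose $\epsilon^2=\kappa/2$. At equilibrium, (2) and Proposition 2 give
$$\kappa T\le\log k+\kappa T/2+1/e.$$
Hence $T\le T^*:=2(1+\log k)/\kappa$.

Let $P$ be the joint law of $(\theta,Y)$, and let $Q$ be the product of its marginals. By convexity, $\mathrm{KL}(Q\|P)\le T/2$. A rule with risk $r$ under $P$ has some risk $r'\ge R_0$ under $Q$. Data processing through a Bernoulli variable with parameter $L(\delta(Y),\theta)$ gives
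$$T/2\ge r'\log(1/r)-\log2\ge R_0\log(1/r)-\log2.$$
This proves the risk bound. ∎

### C.7 Proof of Theorem 2

#### Lower bound

Let $R$ be the equilibrium risk. We may assume that $R$ is below a sufficiently small constant, since otherwise the bound holds after decreasing $c$.

By (2), $\lambda_i\le\kappa^{-1/p}$. By (2), (3), (4) and the Cauchy–Schwarz inequality,
$$\kappa\lambda_i^p\le R(\boldsymbol\xi^*_{-i})\le e^{\lambda_i/2}\sqrt R\le C\sqrt R.$$
All precisions are therefore small enough that $2e^{-1/(5\lambda_i)}\le\frac\kappa2\lambda_i^p$. Proposition 3, with (1) and (2), now gives
$$\tfrac\kappa2\,n^{1-p}T^p\le17R\sqrt{\ell(\ell+\mathcal H(T))}.$$

By Assumption 4, $T\ge cR^{-1/q}\ge1$. Since $T\le Cn$, the same assumption gives $\ell\le C\log n$ and $\mathcal H(T)\le CT^\gamma\log n$. Hence
$$cR^{-(p-\gamma/2)/q}\le T^{p-\gamma/2}\le Cn^{p-1}R\log n.$$
Rearranging proves (i).

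#### Upper bound

For $\gamma=0$, take $\theta$ uniform on $[0,1]$, observations $\sqrt\lambda\,\theta+\zeta$ with $\lambda\ge0$ and $\zeta$ standard normal, and the loss $|a-\theta|^{2q}$. The assumptions hold by Appendix B. The risk is a continuous function of $T$, and it is $O(T^{-q})$ by using the weighted mean projected onto $[0,1]$. A minimizer of $\phi$ exists, and Proposition 1 applies.

Now let $0<\gamma<1$.

**Step 1: The model.** For $k\ge1$, let $K_k=\lceil\exp(2^{\gamma k})\rceil\ge3$. Let $U_k$ be the maximum of $K_k-1$ independent standard normal variables. We use the standard facts [3] that $m_k:=\mathbb EU_k\asymp2^{\gamma k/2}$ and $\operatorname{Var}U_k\le1$.

Put $t_k=b\,2^k$, with $b$ large enough that $2\sum_km_k^2/t_k\le1$. This is possible because $\gamma<1$. Let $\Theta=\prod_k\{1,\dots,K_k\}$, with the uniform product prior. Let $\mu(\theta)$ be the sequence with entry $m_k/\sqrt{t_k}$ at each position $(k,\theta_k)$ and zeros elsewhere. Set $\rho(\theta,\theta')=\|\mu(\theta)-\mu(\theta')\|_2$.

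For each $\lambda\ge0$, the experiment of precision $\lambda$ costs $\lambda^p$ and reveals $\sqrt\lambda\,\mu(\theta)$ plus independent standard normal noise in every position. By the Cameron–Martin formula, Assumptions 1–3 hold. The loss is
$$L(a,\theta)=\sum_kw_k\mathbf 1\{a_k\ne\theta_k\},\qquad w_k=(2^q-1)2^{-qk}.$$

Partitioning $\Theta$ by its first $k$ coordinates gives log-cardinality $O(2^{\gamma k})$ and squared diameter $O(2^{(\gamma-1)k})$. Choosing $2^k\asymp t$ gives $\mathcal H(t)=O(t^\gamma)$ for $t\ge1$.

**Step 2: The risk.** The statistic $\sum_i\sqrt{\lambda_i}\,Y_i$ is sufficient, and the Bayes rule picks its largest entry at each level $k$. The risk is therefore the continuous nonincreasing function
$$R(T)=\sum_kw_k\,Q_k\big(m_k\sqrt{T/t_k}\big),\qquad Q_k(u)=\mathbb P(U_k-\zeta>u),$$
where $\zeta$ is an independent standard normal variable. For $u\in[m_k,m_k+1]$, Jensen's inequality gives
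$$-Q_k'(u)=\frac{\mathbb E\,e^{-(U_k-u)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-1}}{\sqrt{2\pi}}>\frac17.\tag{12}$$
In particular, $Q_k(m_k)\ge1/7$. The least $k$ with $t_k\ge T$ then gives $R(T)\ge c(1+T)^{-q}$.

For the reverse bound, the levels with $t_k\ge T/4$ contribute $O(T^{-q})$. Gaussian concentration [3] gives $Q_k(u)\le e^{-(u-m_k)^2/4}$ for $u\ge m_k$. The other levels thus contribute at most
$$\sum_kw_ke^{-cT/t_k}\le CT^{-q}\sum_k(T/t_k)^qe^{-cT/t_k}\le CT^{-q}.$$
Hence Assumption 4 holds and $(p,q)$ are attainable.

**Step 3: The equilibrium.** Let $\Phi(T)=n^{1-p}T^p+R(T)$. By (1), every profile has potential at least $\Phi(T)$, with equality for symmetric profiles. Let $k$ be the largest integer such that
$$14p\,(4t_k)^p<n^{p-1}w_km_k.\tag{13}$$
For large $n$ it exists, and $t_k\asymp n^{(p-1)/(p+q-\gamma/2)}$. Since $m_k\asymp t_k^{\gamma/2}$, we also have $1\le m_k\le n-1$ for large $n$.

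Consider the interval $[t_k,t_k(1+1/m_k)^2]\subseteq[t_k,4t_k]$. There, by (12), the $k$-th term of $R$ has derivative at most $-w_km_k/(14T)$. The other terms are nonincreasing. By (13), $\Phi$ is strictly decreasing on this interval.

Let $\hat T$ minimize $\Phi$ on $[t_k,\infty)$. Then $\hat T\ge t_k(1+1/m_k)^2$, and so $\hat T(1-1/n)\ge t_k$.

Let every agent choose $\hat T/n$. After any unilateral deviation, the total precision is still at least $t_k$, so the potential is at least $\Phi(\hat T)$. This profile is therefore an equilibrium. Its risk is at most $R(t_k)\le Ct_k^{-q}$, which proves (ii). ∎

### C.8 Proof of Theorem 3

#### Lower bound

By (2), Proposition 4 applies with $\Lambda=\kappa^{-1/p}$. Together with (1), and with (10) for $B=N$, it gives
$$\kappa n^{1-p}T^p\le C(1+T)P_{\rm err},\qquad P_{\rm err}\ge ce^{-T/2}.$$
If $T\le1$, the second inequality suffices. If $T>1$, the first gives $P_{\rm err}\ge c(T/n)^{p-1}$. This settles the case $p=1$ and the case $T\ge(p-1)\log n$.

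In the remaining case, the second inequality gives
$$P_{\rm err}\ge cn^{-(p-1)/2}\ge c(\log n/n)^{p-1}.$$

#### Upper bound

Let $\theta$ be uniform on $\{0,1\}$. Take observations $\sqrt\lambda\,\theta+\zeta$, costs $\lambda^p$ and the common zero–one loss. Then $P_{\rm err}=R(T)=\mathbb P(\zeta>\sqrt T/2)$.

Let $T$ minimize $n^{1-p}T^p+R(T)$. The symmetric profile with this total minimizes the potential, so it is an equilibrium. Since $R'(0^+)=-\infty$, we have $T>0$ and
$$p\Big(\frac Tn\Big)^{p-1}=-R'(T)=\frac{e^{-T/8}}{4\sqrt{2\pi T}}\ge\frac{R(T)}8,$$
where the inequality is Mills' bound. If $T\ge1$, the equalities imply $n^{1-p}\le e^{-T/8}$. Thus $T\le\max\{1,8(p-1)\log n\}$, and $R(T)\le C(\log n/n)^{p-1}$. ∎
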